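# Is Local Rademacher Complexity Necessary? A Corrected Error Bound for Model-based Value Iteration via Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Wang, Xu and Huang (2023) bound the error of model-based value iteration in terms of the local Lipschitz constant of the value functions. Their argument relies on local Rademacher complexities and on an imported error propagation theorem. We show that their main theorem is false as stated: a two-state example refutes it for any choice of constants. We then prove a corrected theorem with the same structure and the same sample-size exponent. The proof is short and uses only the inequalities of Markov, Jensen and Hölder. Its main step treats each level set of the model loss with a single net and integrates over the levels, which replaces Talagrand's inequality, peeling and chaining. Further examples show that the corrected dependence on model accuracy and on the Lipschitz condition is sharp.

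## 1 Introduction

Model-based reinforcement learning (*MBRL*) trains a value function on transitions predicted by a learned model. A prediction error matters to the extent that the value function can distinguish the predicted state from the true one. Zheng et al. (2023), cited below as [ZWXH], quantify this in their Theorem 3.6. That theorem bounds the error of value iteration by a regression term, a model term governed by a local Lipschitz constant, and a geometrically decaying term.

Their proof imports three results: the local Rademacher theorem of Bartlett et al. (2005), an entropy estimate for its fixed point, and an error propagation theorem from value-aware model learning. We ask how much of this is needed.

The statement has to be repaired first. **We do not prove Theorem 3.6 of [ZWXH] as printed, because it is false.** A model with small mean error can still send a constant fraction of its predictions outside the region where the value function is Lipschitz, and more data does not help. Once this is accounted for, none of the three imported results is needed.

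This paper makes three contributions. **(1)** We give a counterexample to the printed theorem (Proposition 3.1). **(2)** We state a corrected theorem (Theorem 3.7) and prove it from first principles, keeping the exponent $N^{1/(1+\alpha)}$ with no logarithmic loss (Appendix B). **(3)** We show that the changes to the model term and to the concentrability constant are necessary (Section 5).

## 2 Preliminaries and Background

**Reinforcement learning.** The state space is $\mathcal S\subset\mathbb R^d$, the action space is $\mathcal A$, the reward $r$ is known, and $\gamma\in(0,1)$. We write $z=(s,a)$. The initial distribution $\mathcal P_0$ and the data distribution $\rho$ are distributions of such pairs, and $\mathcal X$ is the support of the state marginal of $\rho$. The optimal action-value function is $Q^*$. The state value of a function $Q$ is $V(s)=\max_aQ(s,a)$.

**Model-based value iteration.** Let $f(z)$ be the true next state and let $p\in\{1,2\}$. A transition kernel $P$ on $\mathcal S$ has loss
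$$\ell_P(z)=\int\|y-f(z)\|^p\,P(dy|z),\qquad \mathcal L(P)=\mathbb E_{z\sim\rho}\,\ell_P(z).$$
The analysis in [ZWXH] concerns $p=1$, while $p=2$ is the mean squared error.

Iteration $k$ draws $N$ independent pairs from $\rho$ and picks $\hat P_k$ minimizing the empirical loss over a model class $\mathcal M$. It then fits $\hat Q_k$, from a function class $\mathcal F$, to the target
$$\widehat{\mathcal T}_k\hat Q_{k-1}(z)=r(z)+\gamma\int\hat V_{k-1}(y)\,\hat P_k(dy|z).$$
The fitting method enters only through the regression error $\delta_k=\|\hat Q_k-\widehat{\mathcal T}_k\hat Q_{k-1}\|_{L_2(\rho)}$.

**Concentrability.** For $m\in\{2,\infty\}$, put
$$C_m(j)=\sup_{\pi_1,\dots,\pi_j}\Big\|\frac{d(\mathcal P_0\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_j})}{d\rho}\Big\|_{L_m(\rho)},\qquad \Gamma_m=\sum_{j\ge0}\gamma^jC_m(j).$$
The numerator is the law of the pair reached from $\mathcal P_0$ after $j$ true transitions under the policies $\pi_1,\dots,\pi_j$. The norm is infinite if this law has no density.

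## 3 Local Lipschitz Conditions and the Error of Value Iteration

### 3.1 Key Insight: A Small Mean Error Does Not Keep Predictions Local

Write $V_{\max}=R_{\max}/(1-\gamma)$. The hypotheses of [ZWXH] correspond to Assumptions 3.2–3.6 below with $p=1$. Their Lipschitz hypothesis asks each $Q(\cdot,a)$, for $Q\in\mathcal F$, to be $L$-Lipschitz on every ball of radius $2\epsilon$ centered in $\mathcal X$. The claimed conclusion is
$$\mathbb E_{\mathcal P_0}|Q^*-\hat Q_K|\le\frac{2\gamma}{(1-\gamma)^2}\Big[C(\rho,\mathcal P_0)\Big(\max_k\delta_k+\gamma^2\big(4\epsilon^2L^2\xi+(1-\xi)V_{\max}^2\big)\Big)+2\gamma^KR_{\max}\Big].\tag{1}$$
Here $C(\rho,\mathcal P_0)$ is an $L_2$ concentrability constant, and
$$\xi=1-\exp\Big(-\frac{\epsilon N^{1/(1+\alpha)}}{\kappa D^2R^{2\alpha/(1+\alpha)}}\Big).$$

**Proposition 3.1.** *For every $\epsilon>0$ and $\gamma\in(0,1)$, there is an instance satisfying the hypotheses of [ZWXH] in which the left side of (1) is at least $\gamma/10$ for every dataset and every $K\ge2$, while the right side tends to $0$ as $N,K\to\infty$.*

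*Proof.* Take one action and two states $\{0,b\}$, with $b=5\epsilon$. Let $f(s)=s$, $r(0)=0$, $r(b)=1$ and $R_{\max}=2$. Let $\rho=\mathcal P_0$ be uniform. This law is stationary, so all the density ratios equal $1$ and $C(\rho,\mathcal P_0)$ is finite.

Let the model space consist of one kernel, which switches the state with probability $1/5$. Its mean error is $\epsilon$, and the metric entropy of the space is $0$.

Let $\mathcal F$ consist of all functions $\mathbb R\to[0,V_{\max}]$ that are constant on $(-\infty,b/2)$ and on $[b/2,\infty)$. The balls of radius $2\epsilon$ around the two states avoid $b/2$, so $L=0$. Starting from $\hat Q_0=0$, every target can be fitted exactly, so $\delta_k=0$. Hence the right side of (1) tends to $0$.

On the other hand, $Q^*(0)=0$, while $\hat Q_K(0)\ge\frac\gamma5\hat Q_{K-1}(b)\ge\frac\gamma5$ for $K\ge2$. State $0$ has mass $1/2$. ∎

The faulty step is in the proof of Theorem B.4 of [ZWXH]. There $\xi$ is a lower bound on the probability, over datasets, that the *mean* error is at most $2\epsilon$. It is used as the probability that an *individual* prediction has error at most $2\epsilon$. In the example these probabilities are $1$ and $4/5$.

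The model term of (1) also lacks a square root. Restoring it does not affect the counterexample.

### 3.2 Corrected Error Bound of Model-based Value Iteration

The first two assumptions concern the environment.

**Assumption 3.2. (Determinism)** Transitions are given by a map $f:\mathcal S\times\mathcal A\to\mathcal S$.

**Assumption 3.3. (Boundedness)** We have $\|s\|\le D$ on $\mathcal S$ and $0\le r\le R_{\max}$. The function $\hat Q_0$ and all members of $\mathcal F$ take values in $[0,V_{\max}]$.

Only upper bounds on $r$ and $\hat Q_0$ are stated in [ZWXH]. Their proof bounds differences of values by $V_{\max}$, so we make this normalization explicit. The next assumption says that the class contains a good model.

**Assumption 3.4. (Approximate Realizability)** $\inf_{P\in\mathcal M}\mathcal L(P)\le\epsilon^p$.

In view of Proposition 3.1, we let the radius of the Lipschitz condition be a free parameter $\tau\in(0,\infty]$. The hypothesis of [ZWXH] implies the case $\tau=2\epsilon$.

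**Assumption 3.5. (Local Lipschitz Condition)** For all $Q\in\mathcal F$, $a\in\mathcal A$, $x\in\mathcal X$ and $y\in\mathcal S$ with $\|x-y\|<\tau$,
$$|Q(x,a)-Q(y,a)|\le L\|x-y\|.$$

The last assumption limits the size of the model class.

**Assumption 3.6. (Model Complexity)** There are $c,R>0$ and $\alpha\in(0,1)$ such that, for all $u>0$ and all $z_1,\dots,z_n$, the class $\mathcal M$ has a $u$-net of log-cardinality at most $c(R/u)^{2\alpha}$ in the distance
$$\Big(\frac1n\sum_{i=1}^n\|P(\cdot|z_i)-P'(\cdot|z_i)\|^2\Big)^{1/2}.$$

The norm of a next-state distribution is not fully specified in [ZWXH]. We need only the property
$$|\ell_P(z)-\ell_{P'}(z)|\le(2D)^p\,\|P(\cdot|z)-P'(\cdot|z)\|.\tag{2}$$
It holds for the $L_1$ norm, and hence for the $L_2$ norm of densities with respect to a reference probability measure. If $D\ge1$, it also holds for the Euclidean distance between deterministic predictions. If another normalization introduces a factor $\Lambda$ in (2), replace $c$ by $c\Lambda^{2\alpha}$.

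**Theorem 3.7.** *Let $p\le q$ belong to $\{1,2\}$, let $q^*\in\{\infty,2\}$ be the exponent conjugate to $q$, and suppose Assumptions 3.2–3.6 hold. Put*
$$\bar L=\max\Big\{L,\frac{V_{\max}}\tau\Big\},\qquad \xi=1-\exp\Big(-\frac{\epsilon^pN^{1/(1+\alpha)}}{\kappa D^pR^{2\alpha/(1+\alpha)}}\Big),$$
*where $\kappa$ is any number at least $2816\,c^{1/(1+\alpha)}/(1-\alpha)$. Then for all $N,K\ge1$,*
$$\mathbb E\,\mathbb E_{\mathcal P_0}|Q^*-\hat Q_K|\le\Gamma_2\max_{1\le k\le K}\mathbb E\delta_k+2\gamma\,\Gamma_{q^*}\,\mathcal E+\gamma^KV_{\max},\tag{3}$$
*where $\mathbb E$ averages over the data and*
$$\mathcal E=\Big((2\epsilon\bar L)^pV_{\max}^{q-p}\,\xi+(1-\xi)V_{\max}^q\Big)^{1/q}.$$

The proof is in Appendix B.

**Remarks.**

**(1)** The theorem has three cases.

| $(p,q)$ | Model loss | Concentrability | Model term $\mathcal E$ |
|---|---|---|---|
| $(1,1)$ | as in [ZWXH] | $L_\infty$ | $2\epsilon\bar L\xi+(1-\xi)V_{\max}$ |
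| $(1,2)$ | as in [ZWXH] | $L_2$ | $\big(2\epsilon\bar LV_{\max}\xi+(1-\xi)V_{\max}^2\big)^{1/2}$ |
| $(2,2)$ | squared | $L_2$ | $\big(4\epsilon^2\bar L^2\xi+(1-\xi)V_{\max}^2\big)^{1/2}$ |

The second row keeps both the original loss and the original norm. The third recovers the expression in (1), with $\bar L$ for $L$ and with the square root restored. For $p=1$ and $D\ge1$, multiplying $\kappa$ by $D$ gives exactly the $\xi$ of (1). Our $\kappa$ displays the dependence on $c$, which [ZWXH] suppresses.

**(2)** If $\mathcal X=\mathcal S$ is convex, subdividing line segments turns the local hypothesis of [ZWXH] into Assumption 3.5 with $\tau=\infty$. Then $\bar L=L$.

**Tradeoff between the Lipschitz constant and its radius.** In general $\bar L=L$ exactly when $\tau\ge V_{\max}/L$. Below this radius, predictions that leave the Lipschitz region dominate the bound. At $\tau=2\epsilon$ the bound is trivial, and Proposition 3.1 shows that no model term vanishing with $\epsilon$ is possible there.

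## 4 Methods

Two devices shorten the proof.

### 4.1 One Net per Level Set

Approximating all losses by one net of radius $u$ costs $u$ in approximation and about $u^{-2\alpha}/N$ in a union bound. This gives only the rate $N^{-1/(1+2\alpha)}$, and the usual remedy is chaining.

We instead write a loss as the integral of the indicators of its level sets. At level $t$ we allow a margin proportional to $t$. By Markov's inequality, the net then misplaces only a fraction of order $u^2/t^2$ of the sample. The best $u$ gives an error of order
$$N^{-1/(1+\alpha)}\,t^{-2\alpha/(1+\alpha)},$$
which is integrable at $t=0$ precisely when $\alpha<1$. Nets at different levels are never compared.

### 4.2 Averaging over the Data

The theorem tolerates a factor $2$ in the model loss. It therefore suffices to compare the true loss with $3/2$ times the empirical loss, and to do so in expectation. The form involving $\xi$ follows from two cases: either the statistical error fits in the remaining slack, or $1-\xi>1/2$ and the trivial bound applies.

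## 5 Examples

We reuse the environment of Proposition 3.1, now with any $b>\epsilon$. In each example $\hat Q_0=0$ and $\mathcal M$ is a single kernel.

### 5.1 Sharpness of the Model Term

Let $\mathcal P_0$ be concentrated at $b$, let $\rho(b)=(\epsilon/b)^p$, and let the model always predict $0$. Then
$$\mathcal L(P)=\epsilon^p,\qquad\Gamma_{q^*}=\frac{(b/\epsilon)^{p/q}}{1-\gamma}.$$
Let $\mathcal F$ contain all functions $\mathcal S\to[0,V_{\max}]$. Exact regression gives $\delta_k=0$ and $\hat Q_K=r$, so the error is
$$\frac{\gamma}{1-\gamma}=\gamma\,\Gamma_{q^*}(\epsilon/b)^{p/q}.$$

Assumption 3.5 holds both with $(L,\tau)=(V_{\max}/b,\infty)$ and with $(L,\tau)=(0,b/3)$. In either case $\bar L\le3V_{\max}/b$. As $N,K\to\infty$, the right side of (3) therefore exceeds the true error by a factor of at most $12V_{\max}=24/(1-\gamma)$. So for fixed $\gamma$, the dependence on $\epsilon L$ and on $\epsilon/\tau$ is sharp in all three rows.

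In particular, take $p=1$, $b=1$ and $\tau=\infty$. As $\epsilon\to0$ we have $\Gamma_2\,\epsilon L\to0$, while the error stays fixed. With the unsquared loss and $L_2$ concentrability, a model term of order $\epsilon L$ is thus impossible even for globally Lipschitz value functions.

### 5.2 The Concentrability Constant

Read literally, Definition A.1 of [ZWXH] makes $C(\rho,\mathcal P_0)$ start the dynamics from $\rho$, take densities with respect to $\mathcal P_0$, and omit time $0$. Both the direction and the omission must be changed. To see this, use the exact model and $\mathcal F=\{0\}$, so that $L=0$.

If $\rho$ is concentrated at $0$ and $\mathcal P_0$ is uniform, that constant is finite and $\delta_k=0$. Yet the error is $1/(2(1-\gamma))$.

If $\rho=\mathcal P_0$ is concentrated at $b$, then $\delta_k=1$ and the error is exactly $\Gamma_2=1/(1-\gamma)$. The right side of (1) tends to $2\gamma/(1-\gamma)$, which is smaller when $\gamma<1/2$.

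## 6 Related Work

**Error bounds in model-based reinforcement learning.** The setting and the decomposition into regression error and model error are those of [ZWXH]. They build on value-aware model learning (Farahmand et al., 2017; Farahmand, 2018). Asadi et al. (2018) relate value-aware error over Lipschitz functions to the Wasserstein distance, and our inequality (6) is a truncated form of that relation. Our last step is the standard propagation argument, as in Munos (2005), written out in full. We know of no earlier correction or simplification of the theorem of [ZWXH].

**Fast rates for nonnegative losses.** The rate in Theorem B.1 is known. It follows from local Rademacher theory (Bartlett et al., 2005), which uses Talagrand's inequality and peeling, together with an entropy integral. The benefit of a leading constant above one is the theme of nonexact oracle inequalities (Lecué and Mendelson, 2012).

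The simplest earlier route we know to this rate under empirical $L_2$ entropy is the offset method of Liang et al. (2015). It avoids Talagrand's inequality, and combines a finite-class exponential bound with chaining. We use the same kind of finite-class bound and dispense with the chaining. Zhivotovskiy (2017) also treats shifted processes by elementary means, but assumes bracketing entropy or minimizes over a net.

**Margins and level sets.** Swapping points with a second sample goes back to Vapnik and Chervonenkis (1971). Placing a net element between two thresholds is the margin argument of Bartlett (1998). The reduction of real-valued losses to level sets appears in Vapnik (1998). The closest argument is that of Cortes et al. (2020), who combine level sets with relative margin bounds, using one margin and one deviation bound for all levels. Our addition is to let both the margin and the radius of an $L_2$ net depend on the level.

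## 7 Conclusion and Discussion

The main theorem of [ZWXH] fails because it treats a bound on the mean prediction error as a bound on individual predictions. Its qualitative message survives: smoother value functions reduce the effect of model error, provided they are smooth over a large enough radius. The corrected bound has a short elementary proof. Our counterexamples do not bear on the experiments of [ZWXH]. Like the original analysis, ours assumes deterministic dynamics and leaves the regression errors $\delta_k$ unestimated.

# Supplementary Material

## A Additional Definitions and Notation

For independent $z_1,\dots,z_N\sim\rho$, write $\rho g=\int g\,d\rho$ and $\rho_Ng=\frac1N\sum_ig(z_i)$. We abbreviate the $L_q(\rho)$ norm to $\|\cdot\|_q$. A $u$-net of a class is a subset that comes within distance $u$ of every member. The empirical $L_2$ distance on a list of points is the root mean square difference on that list.

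As usual, minimizers and greedy actions are assumed to exist, and all selections and suprema are assumed measurable.

## B Proof of the Theorem

We bound in turn the model loss, the value-aware model error, and the error of value iteration.

**Theorem B.1.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $H>0$ and $\alpha\in(0,1)$. Suppose that, on every finite list of points and for every $u>0$, the class has an empirical $L_2$ $u$-net of log-cardinality at most $Hu^{-2\alpha}$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\Big(\rho g-\frac32\rho_Ng\Big)\le\frac{176}{1-\alpha}\Big(\frac HN\Big)^{1/(1+\alpha)}.$$

*Proof.* Let $z_1',\dots,z_N'$ be an independent copy of the sample. For $t\in(0,1)$, set
$$Z_t=\sup_{g\in\mathcal G}\sum_{i=1}^N\Big(9\cdot\mathbf 1\{g(z_i')>11t\}-11\cdot\mathbf 1\{g(z_i)>9t\}\Big).$$

Condition on the unordered pairs $\{z_i,z_i'\}$, so that only their independent uniform orderings remain random. Fix a $u$-net $\mathcal G_u$ on these $2N$ points, with $\log|\mathcal G_u|\le Hu^{-2\alpha}$.

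If $h\in\mathcal G_u$ is within $u$ of $g$, then by Markov's inequality $|g-h|>t$ on at most $2Nu^2/t^2$ of the points. At every other point, $g>11t$ implies $h>10t$, which implies $g>9t$. Each exceptional point costs at most $11$, so
$$Z_t\le\frac{22Nu^2}{t^2}+\max_{h\in\mathcal G_u}\sum_{i=1}^NY_i(h),\qquad Y_i(h)=9\cdot\mathbf 1\{h(z_i')>10t\}-11\cdot\mathbf 1\{h(z_i)>10t\}.$$

For fixed $h$, the $Y_i(h)$ are conditionally independent. Each is identically $0$, identically $-2$, or uniform on $\{9,-11\}$. The inequality $\cosh x\le e^{x^2/2}$ gives $e^{-1/50}\cosh(1/5)\le1$, so in every case $e^{Y_i(h)/50}$ has conditional mean at most $1$. By Jensen's inequality, still conditionally,
$$\mathbb E\max_h\sum_iY_i(h)\le50\log\sum_h\mathbb E\,e^{\sum_iY_i(h)/50}\le50Hu^{-2\alpha}.$$

Choose $u$ with $u^{2+2\alpha}=Ht^2/N$ and remove the conditioning:
$$\mathbb EZ_t\le\frac{22Nu^2}{t^2}+50Hu^{-2\alpha}=72N\Big(\frac HN\Big)^{1/(1+\alpha)}t^{-2\alpha/(1+\alpha)}.\tag{4}$$

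Since $\int_0^1\mathbf 1\{g>at\}\,dt=g/a$ for $a\ge1$, we have
$$\sup_g\sum_{i=1}^N\Big(\frac9{11}g(z_i')-\frac{11}9g(z_i)\Big)\le\int_0^1Z_t\,dt.$$
Take expectations. Moving the expectation over the $z_i'$ inside the supremum can only decrease the left side. With (4), this gives
$$\mathbb E\sup_g\Big(\rho g-\frac{121}{81}\rho_Ng\Big)\le\frac{11}{9N}\int_0^1\mathbb EZ_t\,dt\le88\,\frac{1+\alpha}{1-\alpha}\Big(\frac HN\Big)^{1/(1+\alpha)}.$$
The claim follows because $g\ge0$, $121/81<3/2$ and $1+\alpha<2$. ∎

Next, define
$$w_k(z)=\int\min\{V_{\max},\bar L\|y-f(z)\|\}\,\hat P_k(dy|z).$$
This function will dominate the value-aware model error.

**Corollary B.2.** *Under the hypotheses of Theorem 3.7, $\mathbb E\|w_k\|_q\le2\mathcal E$ for every $k$.*

*Proof.* Put $\sigma=\kappa D^p(R^{2\alpha}/N)^{1/(1+\alpha)}$, so that $1-\xi=e^{-\epsilon^p/\sigma}$. Since $\hat P_k$ minimizes the empirical loss, every fixed $P\in\mathcal M$ satisfies
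$$\mathcal L(\hat P_k)\le\frac32\rho_N\ell_P+\sup_{P'\in\mathcal M}\Big(\rho\ell_{P'}-\frac32\rho_N\ell_{P'}\Big).$$
By (2), Theorem B.1 applies to the class $\{\ell_P/(2D)^p:P\in\mathcal M\}$ with $H=cR^{2\alpha}$. Take expectations and then the infimum over $P$. Since $176\cdot2^p\le2816/4$, we obtain
$$\mathbb E\mathcal L(\hat P_k)\le\frac32\epsilon^p+\frac\sigma4.$$

Jensen's inequality gives $w_k^q\le V_{\max}^{q-p}\bar L^p\ell_{\hat P_k}$, and clearly $w_k\le V_{\max}$. Hence
$$\mathbb E\|w_k\|_q^q\le\min\Big\{V_{\max}^q,\;V_{\max}^{q-p}\bar L^p\Big(\frac32\epsilon^p+\frac\sigma4\Big)\Big\}.\tag{5}$$

If $\sigma\le2\epsilon^p$, then $\frac32\epsilon^p+\frac\sigma4\le(2\epsilon)^p$. A minimum is at most any convex combination, so (5) is at most $\mathcal E^q$.

If $\sigma>2\epsilon^p$, then $1-\xi>e^{-1/2}>1/2$, so (5) is at most $V_{\max}^q\le2\mathcal E^q$.

In both cases $\mathbb E\|w_k\|_q\le(\mathbb E\|w_k\|_q^q)^{1/q}\le2\mathcal E$. ∎

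It remains to follow these errors through the iterations.

*Proof of Theorem 3.7.* We may assume $\Gamma_{q^*}<\infty$, and hence $\Gamma_2<\infty$. Fix the data. For $k\ge1$, $x\in\mathcal X$ and $y\in\mathcal S$,
$$|\hat V_k(x)-\hat V_k(y)|\le\min\{V_{\max},\bar L\|x-y\|\}.\tag{6}$$
Indeed, the left side is always at most $V_{\max}$. If $\|x-y\|<\tau$, it is at most $L\|x-y\|$ by Assumption 3.5. Otherwise $V_{\max}\le\bar L\|x-y\|$.

Put $\Delta_k=|Q^*-\hat Q_k|$ and $e_k=|\hat Q_k-\widehat{\mathcal T}_k\hat Q_{k-1}|$. The Bellman equation $Q^*(z)=r(z)+\gamma V^*(f(z))$ gives
$$\Delta_k(z)\le e_k(z)+\gamma\int|V^*(f(z))-\hat V_{k-1}(y)|\,\hat P_k(dy|z).$$
In particular, $\Delta_1\le e_1+\gamma V_{\max}$.

Let $\pi_k(s)$ be a greedy action for whichever of $Q^*(s,\cdot)$ and $\hat Q_k(s,\cdot)$ has the larger maximum. Then $|V^*(s)-\hat V_k(s)|\le\Delta_k(s,\pi_k(s))$. For $k\ge2$ and $f(z)\in\mathcal X$, the triangle inequality and (6) now give
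$$\Delta_k(z)\le e_k(z)+\gamma w_k(z)+\gamma\,\Delta_{k-1}\big(f(z),\pi_{k-1}(f(z))\big).\tag{7}$$

Draw $\zeta_0\sim\mathcal P_0$, and for $1\le j<K$ set
$$\zeta_j=\big(f(\zeta_{j-1}),\pi_{K-j}(f(\zeta_{j-1}))\big).$$
Since $\Gamma_2<\infty$, each $\zeta_j$ has a density with respect to $\rho$, so its state lies in $\mathcal X$ almost surely. We may therefore iterate (7) along this trajectory and finish with the bound on $\Delta_1$:
$$\Delta_K(\zeta_0)\le\sum_{j=0}^{K-1}\gamma^j\big(e_{K-j}(\zeta_j)+\gamma w_{K-j}(\zeta_j)\big)+\gamma^KV_{\max}.$$

Averaging over $\zeta_0$ and applying Hölder's inequality,
$$\mathbb E_{\mathcal P_0}\Delta_K\le\sum_{j=0}^{K-1}\gamma^j\Big(C_2(j)\,\delta_{K-j}+\gamma\,C_{q^*}(j)\,\|w_{K-j}\|_q\Big)+\gamma^KV_{\max}.$$
The coefficients $C_m(j)$ are suprema over all policies, so they do not depend on the data. Taking the expectation over the data and using Corollary B.2 yields (3). ∎
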